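# Linear Convergence and Worst-Case Complexity of Armijo-Type Hard Thresholding With an Arbitrary Restricted Condition Number

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Joint sparse recovery (JSR) seeks a matrix with at most $s$ nonzero rows that fits several measurement vectors. The known global linear rate of the Armijo-type hard thresholding (AHT) algorithm needs exact data and a restricted condition number below 3. Here the data are arbitrary, and we assume only that any $2s$ columns of the sensing matrix are linearly independent. Let $\chi$ be the restricted condition number adjusted for the line search parameters. We show that AHT converges to a local minimizer, and that at most $O(\chi^2s\ln(\chi/\varepsilon))$ iterations each contribute more than a fraction $\varepsilon$ of the total decrease. For Armijo constant 1, any fixed backtracking factor, $\chi=O(s)$ and small $\varepsilon$, the original algorithm attains this order when ties are broken by index. After a one-line change of the trial step, every iterate obeys a linear rate $1-\Theta(1/\chi)$ with a delay of $O(\chi^2s\ln(\chi s))$ iterations, whatever the data. No such uniform rate holds for the original trial step.

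**INDEX TERMS** Joint sparse recovery, Armijo-type hard thresholding, linear convergence, iteration complexity, lower bound.

## I. INTRODUCTION

Sparse recovery reconstructs a vector with few nonzero entries from linear measurements. When $p$ unknown vectors share a support and a sensing matrix $A\in\mathbb R^{m\times n}$, their measurements form a matrix $Y\in\mathbb R^{m\times p}$. This leads to the joint sparse recovery (JSR) problem

$$\min f(X):=\tfrac12\|AX-Y\|_F^2\quad\text{s.t.}\quad\|X\|_{r,0}\le s,\tag{1}$$

where $\|X\|_{r,0}$ is the number of nonzero rows of $X$ and $1\le s<n$.

Iterative hard thresholding (IHT) [2] and normalized IHT [3] were extended to (1) in [4]. Pan and Zhu [1] added Armijo backtracking to the normalized step and obtained the AHT algorithm. Under the restricted isometry property (RIP), they showed that its accumulation points are local minimizers. Their rate theorem [1, Theorem 3] gives

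$$\|X^k-X^*\|_F\le\rho^k\|X^0-X^*\|_F,\qquad\rho<1,\tag{2}$$

provided that $Y=AX^*$ and that the step size $\alpha$ and the RIP constants of order $3s$ satisfy $1/2<\alpha L_{3s}\le\alpha U_{3s}<3/2$.

Other global rates also need a small RIP constant, such as $\delta_{3s}<(\sqrt5-1)/2$ for IHT [5], or they enlarge the sparsity level by a factor depending on the condition number [6], [7]. Without such restrictions, convergence of the whole sequence is known for related methods [8], [9], and so are local linear rates [10], [11]. These results do not say when the linear phase begins. The closest complexity result we know is that of Lu [12] for the $\ell_0$-penalized problem. It assumes strong convexity and a positive margin at the threshold, and its bound depends on that margin and on the initial objective gap.

In this paper we allow any $Y$, any feasible starting point and any RIP constants with $L_{2s}>0$. With $\chi$ defined in (7), we prove the following.

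1. AHT converges to a local minimizer and reaches accuracy $\varepsilon$, in the sense of (8), within $O(\chi^2s\ln(\chi/\varepsilon))$ iterations (Theorem 1). The summation argument of [1] gives only $O(1/\varepsilon)$.
2. With a slightly damped trial step, an estimate of the form (2) holds for the limit $X^*$, with a delay depending only on $\chi$ and $s$ (Theorem 2).
3. The bound of Theorem 1 is attained by the algorithm of [1] and by constant steps, for Armijo constant 1, fixed backtracking factor, $\chi=O(s)$, small $\varepsilon$ and ties broken by index (Theorem 3). Thus Theorem 2 fails for those rules, and damping improves the worst case by a factor of order $\chi s$ as $\varepsilon\to0$.

Splitting a run at its support changes is an idea from [12]. Charging iterations to the sizes of the entries of a target appears in the analysis of pursuit methods [13], [14], and telescoping square roots of objective gaps is standard [15].

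Section II gives the algorithm and the upper bounds. Section III constructs the worst-case examples, and Section IV concludes.

## II. ALGORITHM AND CONVERGENCE

Write $\|\cdot\|$ for the Frobenius norm and $X_i$ for the $i$th row of $X$. The matrix $X_\Gamma$ keeps the rows in $\Gamma$ and is zero elsewhere, and $\mathcal M_s(X)$ is the $s$th largest row norm. Let $S$ be the feasible set of (1) and $G(X):=A^\top(Y-AX)$. Our only assumption is that, for some $0<L\le U$,

$$L\|X\|^2\le\|AX\|^2\le U\|X\|^2\quad\text{whenever }\|X\|_{r,0}\le2s.\tag{3}$$

The projection is $\Pi_S(Z)=Z_\Gamma$, where the *retained set* $\Gamma$ indexes exactly $s$ rows of largest norm. In this section ties may be broken arbitrarily.

**Definition 1** ([8], [1]): A point $X^*\in S$ is *$\alpha$-stationary* if $G(X^*)_i=0$ when $X_i^*\ne0$, and $\|G(X^*)_i\|\le\mathcal M_s(X^*)/\alpha$ otherwise.

Such a point satisfies

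$$|\langle G(X^*),X-X^*\rangle|\le\frac1{2\alpha}\|X-X^*\|^2\qquad(X\in S).\tag{4}$$

Indeed, $G(X^*)=0$ if $\|X^*\|_{r,0}<s$. Otherwise, pair each row $j$ that is nonzero only in $X$ with a distinct row $i$ that is nonzero only in $X^*$. Then use $|\langle G(X^*)_j,X_j\rangle|\le(\|X_i^*\|^2+\|X_j\|^2)/(2\alpha)$.

### A. ALGORITHM

**Algorithm 1** (AHT)

- **Step 1.** Choose $\sigma>0$, $\beta\in(0,1)$, a set $\Gamma_0$ of size $s$, and $X^0$ supported in $\Gamma_0$.
- **Step 2.** Compute $G^k=G(X^k)$ and choose a trial step $\alpha_k^0$.
- **Step 3.** Put $X^k(\alpha)=\Pi_S(X^k+\alpha G^k)$. Let $\alpha_k$ be the first of $\alpha_k^0,\beta\alpha_k^0,\beta^2\alpha_k^0,\dots$ that satisfies
$$f(X^k(\alpha))\le f(X^k)-\tfrac\sigma2\|X^k(\alpha)-X^k\|^2.\tag{5}$$
- **Step 4.** Set $X^{k+1}=X^k(\alpha_k)$, let $\Gamma_{k+1}$ be its retained set, and return to Step 2.

We consider three rules for Step 2.

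- **(N)** The normalized step $\|G^k_{\Gamma_k}\|^2/\|AG^k_{\Gamma_k}\|^2$, or $\beta$ times it as in [1]. If $G^k_{\Gamma_k}=0$, any number at least $\beta/U$ is used.
- **(C)** A constant that is at least $\beta/U$.
- **(D)** Rule (N) for $k=0$, and $\alpha_k^0=\bigl(1-(k+1)^{-2}\bigr)\alpha_{k-1}$ for $k\ge1$.

*Remark 1:* The damped rule (D) requires no extra matrix products and no linear solves. We omit the stopping test and study the infinite sequence.

The first assertion of the next lemma is [1, Lemma 1].

**Lemma 1:** Test (5) holds for $0<\alpha\le1/(U+\sigma)$. Under each of the three rules, $\alpha_k\ge a:=\beta/(2(U+\sigma))$.

*Proof:* Let $D=X^k(\alpha)-X^k$. Since $X^k\in S$, we have $\|D-\alpha G^k\|\le\|\alpha G^k\|$, that is, $\|D\|^2\le2\alpha\langle G^k,D\rangle$. Hence

$$f(X^k)-f(X^k(\alpha))=\langle G^k,D\rangle-\tfrac12\|AD\|^2\ge\frac{\|D\|^2}{2\alpha}-\tfrac12\|AD\|^2,\tag{6}$$

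and (3) gives the first assertion. So $\alpha_k\ge2a$ whenever backtracking occurs or $\alpha_k^0\ge\beta/U$. This settles (N) and (C). For (D), also use $\prod_{j\ge2}(1-j^{-2})=1/2$. □

Define

$$\chi:=\frac1{\sigma a^2L}=\frac{4(U+\sigma)^2}{\beta^2\sigma L}\ge\frac{16U}L,\qquad\rho:=\frac{16\chi}{16\chi+1}\le e^{-1/(17\chi)}.\tag{7}$$

For fixed $\beta$ and $\sigma/U$, the number $\chi$ is a constant multiple of $U/L$.

### B. ANALYSIS OF CONVERGENCE

By (3) and (5), the sequence $\{X^k\}$ is bounded. Fix an accumulation point $X^*\in S$ and put

$$\Delta_k=f(X^k)-f(X^*),\quad d_k=\Delta_k-\Delta_{k+1},\quad D^k=X^{k+1}-X^k,\quad\tau_k=\mathcal M_s(X^k).$$

Then $\Delta_k\downarrow0$ and $d_k\ge\frac\sigma2\|D^k\|^2$. We call iteration $k$ *$\varepsilon$-significant* if $d_k>\varepsilon\Delta_0$. Every other iteration has a small fixed-point residual:

$$\|X^k-\Pi_S(X^k+\alpha_kG^k)\|^2\le2\varepsilon\Delta_0/\sigma.\tag{8}$$

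With $\xi_i=\|X_i^*\|$, define the nondecreasing function

$$\Psi(t)=\sum_i\xi_i\,(t-L\xi_i/2)_+.$$

**Lemma 2:** For every $k$, $\ \Delta_{k+1}\le8\chi d_k+\frac12\Psi(2\tau_{k+1}/a)$.

*Proof:* Let $E=X^*-X^{k+1}$ and $Z=X^k+\alpha_kG^k$. Then

$$\Delta_{k+1}=\langle G^{k+1},E\rangle-\tfrac12\|AE\|^2,\qquad G^{k+1}=\frac{Z-X^{k+1}}{\alpha_k}+\frac{D^k}{\alpha_k}-A^\top AD^k.$$

The matrix $Z-X^{k+1}$ vanishes on $\Gamma_{k+1}$. Outside $\Gamma_{k+1}$ its rows have norm at most $\tau_{k+1}$, and $E$ agrees with $X^*$. Also $|\langle AD^k,AE\rangle|\le U\|D^k\|\|E\|$ and $U\le1/a$. Therefore

$$\Delta_{k+1}\le\Bigl(\frac2a\|D^k\|\|E\|-\frac L4\|E\|^2\Bigr)+\sum_{i\notin\Gamma_{k+1}}\Bigl(\frac{\tau_{k+1}}a\xi_i-\frac L4\xi_i^2\Bigr).$$

The first term is at most $4\|D^k\|^2/(a^2L)\le8\chi d_k$. The sum is at most $\frac12\Psi(2\tau_{k+1}/a)$. □

The next lemma removes all dependence on the sizes $\xi_i$.

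**Lemma 3:** Let $(u_j,v_j)$ be pairwise disjoint intervals with $0\le u_j\le v_j\le\Psi(t_j)$ and $t_j>0$. Then

$$\sum_j\frac{v_j-u_j}{t_j^2}\le\frac{2s}L,\qquad\sum_j\frac{\sqrt{v_j}-\sqrt{u_j}}{t_j}\le\frac{\pi s}{\sqrt{2L}}.$$

*Proof:* The intervals with $t_j\le t$ lie in $(0,\Psi(t))$. Write $t_j^{-2}=\int_{t_j}^\infty2t^{-3}dt$ and $t_j^{-1}=\int_{t_j}^\infty t^{-2}dt$, and interchange summation and integration. The two sums are then at most

$$\int_0^\infty2t^{-3}\Psi(t)\,dt\qquad\text{and}\qquad\int_0^\infty t^{-2}\sqrt{\Psi(t)}\,dt.$$

For $b>0$ we have $\int_b^\infty2(t-b)t^{-3}dt=1/b$ and $\int_b^\infty\sqrt{t-b}\,t^{-2}dt=\pi/(2\sqrt b)$. Take $b=L\xi_i/2$ and use subadditivity of the square root. Each of the at most $s$ nonzero rows contributes at most $2/L$ to the first integral and $\pi/\sqrt{2L}$ to the second. □

We classify the iterations as follows.

- Iteration $k$ is *fast* if $\Delta_{k+1}\le16\chi d_k$, and *slow* otherwise.
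- It is an *exchange* if $\Gamma_{k+1}\ne\Gamma_k$.
- It is a *restart* if it is the first exchange strictly after some slow iteration.

A fast iteration has $\Delta_{k+1}\le\rho\Delta_k$ and $\Delta_k\le17\chi d_k$, so

$$\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\ge\sqrt{\frac{d_k}{68\chi}}\ge\sqrt{\frac\sigma{136\chi}}\,\|D^k\|.\tag{9}$$

By Lemma 2, a slow iteration has

$$0<\Delta_{k+1}\le\Psi(2\tau_{k+1}/a).\tag{10}$$

**Lemma 4:** There are at most $168\chi s$ restarts.

*Proof:* For a restart $r$, let $l$ be the last slow iteration before $r$. The iterations strictly between $l$ and $r$ are fast and are not exchanges. Assign to $r$ the interval $(u,v)=(\Delta_{r+1},\Delta_{l+1})$ and the number $t=2\tau_{l+1}/a$. By (10), $t>0$ and $v\le\Psi(t)$. Any earlier restart is an exchange and so occurs no later than $l$. Hence the assigned intervals are disjoint.

Some row of $\Gamma_{l+1}=\Gamma_r$ is zero in $X^{r+1}$, and its norm in $X^{l+1}$ is at least $\tau_{l+1}$. Thus $\sum_{k=l+1}^r\|D^k\|\ge\tau_{l+1}$, and one of two cases occurs.

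*Case 1:* $\|D^r\|\ge\tau_{l+1}/2$. Then $(v-u)/t^2\ge d_r/t^2\ge\sigma a^2/32$. By Lemma 3, at most $64\chi s$ restarts are of this kind.

*Case 2:* $\sum_{k=l+1}^{r-1}\|D^k\|\ge\tau_{l+1}/2$. Summing (9) gives $(\sqrt v-\sqrt u)/t\ge\frac a4\sqrt{\sigma/(136\chi)}$. By Lemma 3, at most $4\pi\sqrt{68}\,\chi s<104\chi s$ restarts are of this kind. □

Let $k_1<\dots<k_J$ be the restarts, and put $k_0=0$ and $k_{J+1}=\infty$.

**Theorem 1:** Assume (3), and let $\{X^k\}$ be generated by AHT with rule (N), (C) or (D), for any $Y$ and $X^0\in S$. Then:

(i) $J\le168\chi s$, and $d_k\le\chi\rho^{k-k_j-1}\Delta_{k_j}$ for $k_j\le k<k_{j+1}$;

(ii) for $0<\varepsilon<1$, at most $3100\chi^2s\ln(\chi/\varepsilon)$ iterations are $\varepsilon$-significant;

(iii) the whole sequence converges to $X^*$, which is a local minimizer of (1) and is $\underline\alpha$-stationary for $\underline\alpha=\inf_k\alpha_k\ge a$.

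*Proof:* (i) Let $R_k$ be $f(X^k)$ minus the minimum of $f$ over matrices supported in $\Gamma_k$. By (3), $\|G^k_{\Gamma_k}\|^2\ge2LR_k$. If $k$ is not an exchange, then $D^k=\alpha_kG^k_{\Gamma_k}$, and so $R_k\ge d_k\ge R_k/\chi$. For such $k$ it follows that $R_k\le\chi\Delta_k$ and $R_{k+1}\le\rho R_k$.

Let $l$ be the first slow iteration with $l\ge k_j$, or $l=\infty$ if there is none. The iterations $k_j,\dots,l-1$ are fast, so

$$d_k\le\Delta_k\le\rho^{k-k_j}\Delta_{k_j}\qquad(k_j\le k\le l).\tag{11}$$

The first exchange after $l$ is a restart, so there is no exchange strictly between $l$ and $k_{j+1}$. Hence

$$d_k\le R_k\le\rho^{k-l-1}R_{l+1}\le\chi\rho^{k-k_j-1}\Delta_{k_j}\qquad(l<k<k_{j+1}).\tag{12}$$

Together with Lemma 4, this proves (i).

(ii) By (i) and (7), each of the $J+1\le169\chi s$ ranges contains at most $2+17\chi\ln(\chi/\varepsilon)\le18\chi\ln(\chi/\varepsilon)$ significant iterations.

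(iii) By (i) with $j=J$, the series $\sum_k\|D^k\|$ converges, so $X^k\to X^*$. Take a subsequence along which $\Gamma_{k+1}$ is a fixed set $\Gamma$. Along it,

$$\|G^k_\Gamma\|\le\|D^k\|/\underline\alpha,\qquad\|G_i^k\|\le(\tau_{k+1}+\|D^k\|)/\underline\alpha\quad(i\notin\Gamma).$$

Passing to the limit gives stationarity. As in [1, Theorem 2], either $G(X^*)=0$, or all nearby feasible $X$ have the same row support as $X^*$. In both cases $\langle G(X^*),X-X^*\rangle=0$ for nearby feasible $X$, and convexity gives $f(X)\ge f(X^*)$. □

### C. RATE OF CONVERGENCE

Theorem 1 allows the iterates to stay almost still for a long time before a restart. Damping prevents this. On a fixed support the iterates settle geometrically, while the step size, and with it the chance of an outside row to enter, keeps shrinking at a polynomial rate.

**Theorem 2:** Assume (3), and let $\{X^k\}$ be generated by AHT with rule (D), for any $Y$ and $X^0\in S$. Then its limit $X^*$ is a local minimizer of (1), is $a$-stationary, and satisfies

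$$\|X^k-X^*\|\le\rho^{(k-K)/4}\|X^0-X^*\|\qquad\text{for all }k\ge0.\tag{13}$$

Here $K\le C_0\chi^2s\ln(\chi s)$ with an absolute constant $C_0$.

*Proof:* In view of Theorem 1, only (13) needs proof. We first show that, for $j<J$ and $r=k_{j+1}$,

$$\Delta_r\le\chi^2s(r+1)^4\rho^{r-k_j}\Delta_{k_j}.\tag{14}$$

Let $l$ be as in (11). The proof of Lemma 4 shows that the last slow iteration before $r$ is at least $k_j$, so $l<r$. If $l=r-1$, then (14) follows from (11).

Suppose $l<r-1$. Then $\Gamma:=\Gamma_{r-1}=\Gamma_r$. Let $\hat X$ minimize $f$ over matrices supported in $\Gamma$, and put $b=\sqrt{2UR_{r-1}}$. For $k\in\{r-1,r\}$ we have $\|A(X^k-\hat X)\|^2=2R_k\le2R_{r-1}$. By (3), $\|(G^k-G(\hat X))_I\|\le b$ whenever $|I|\le s$. In particular,

$$\|G^r_\Gamma\|\le b,\qquad\|G_i^r-G_i^{r-1}\|\le2b\quad\text{for all }i.$$

Let $\gamma$ be the largest row norm of $G^r$ outside $\Gamma$, and let $i\in\Gamma\setminus\Gamma_{r+1}$. Row $i$ was preferred to all outside rows in iteration $r-1$, and it lost to one of them in iteration $r$. Therefore

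$$\alpha_{r-1}(\gamma-2b)\le\|X_i^r\|\le\alpha_r(\gamma+b).$$

Rule (D) gives $\alpha_r\le(1-(r+1)^{-2})\alpha_{r-1}$, so $\gamma\le3(r+1)^2b$. With $E=X^*-X^r$, which has at most $s$ nonzero rows outside $\Gamma$, we obtain

$$\Delta_r\le\langle G^r,E\rangle-\frac L2\|E\|^2\le\frac{b^2+s\gamma^2}{2L}\le\frac{10U}Ls(r+1)^4R_{r-1}.$$

Now (12) and $10U/(L\rho^2)\le\chi$ give (14).

By (4), $\Delta_0\le\frac12(1/a+U)\|X^0-X^*\|^2\le\|X^0-X^*\|^2/a$. Also $2/(\sigma a)\le\chi$. Iterating (14) and applying Theorem 1(i) yields, for all $k$,

$$\|D^k\|^2\le\chi^2\bigl(\chi^2s(k+1)^4\bigr)^{168\chi s}\rho^{k-1}\|X^0-X^*\|^2.$$

Let $B=34\cdot672\,\chi^2s$. From $k+1\le Be^{(k+1)/B}$ and (7), we get $(k+1)^{672\chi s}\le B^{672\chi s}\rho^{-(k+1)/2}$. Hence

$$\|D^k\|\le\chi(\chi^2sB^4)^{84\chi s}\rho^{(k-3)/4}\|X^0-X^*\|.$$

Sum from $k$ to infinity and use $(1-\rho^{1/4})^{-1}\le68\chi$. This gives (13) with

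$$K=3+68\chi\ln\bigl(68\chi^2(\chi^2sB^4)^{84\chi s}\bigr)=O(\chi^2s\ln(\chi s)).\qquad\square$$

*Remark 2:* In general the limit need not be a global minimizer. Suppose, however, that $Y=AX^\natural$ with $X^\natural\in S$ and $\underline\alpha L>1/2$. With $E=X^\natural-X^*$, inequality (4) gives $L\|E\|^2\le\langle G(X^*),E\rangle\le\|E\|^2/(2\underline\alpha)$, so $X^*=X^\natural$. This step size condition appears in [16] and is weaker than that of [1, Theorem 3]. Where that theorem applies, it gives a rate with no delay. The gain here is a rate for all condition numbers and all data.

## III. WORST-CASE EXAMPLES

In this section $p=1$, and ties are resolved in favor of the smaller index.

**Theorem 3:** Let $\sigma=1$ and $\beta\in(0,1)$, and let $M,s$ be integers with $2\le M\le s/4$. For every sufficiently small $\varepsilon>0$ there are $A$, $Y$ and $X^0$ such that (3) holds with $L=\beta/(41M)$ and $U=600$, and the following hold both under rule (N) and under rule (C) with trial step $1/5$:

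(i) each of the first $\lfloor\frac1{15}M^2s\ln(1/\varepsilon)\rfloor$ iterations is $\varepsilon$-significant;

(ii) some later iteration has $\|D^k\|\ge1/6$, while $\|X^0-X^*\|$ is bounded independently of $\varepsilon$.

For fixed $\beta$, the number $\chi$ is a constant multiple of $M$. So (i) matches Theorem 1(ii) up to a constant factor. By (ii), no estimate of the form (13) holds for these rules with $K$ and $\rho<1$ depending only on $L,U,\sigma,\beta,s$.

The construction forces about $Ms$ exchanges, each after a wait of about $M\ln(1/\varepsilon)$ iterations.

### A. CONSTRUCTION

Put $\delta=\varepsilon^{1/11}$. Below, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $M,s,\beta$, and $\delta$ is sufficiently small.

Let $\mu=1/(4M)$. For $i=1,\dots,M+1$ define recursively

$$W_i=1+\sum_{j<i}w_j,\qquad V_i=\mu+\sum_{j<i}w_j^2,\qquad\zeta_i=\frac{W_i}{V_i},\qquad w_i=\frac4{5\zeta_i},$$

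and let $\lambda=V_{M+1}$. The number $\zeta_{i+1}=(W_i+w_i)/(V_i+w_i^2)$ lies strictly between $\zeta_i$ and $1/w_i=5\zeta_i/4$. It follows that

$$w_i\le\tfrac45\mu,\qquad W_i\le\tfrac65,\qquad\lambda\le\tfrac65\mu,\qquad4M=\zeta_1<\dots<\zeta_{M+1}\le\tfrac65\zeta_1.\tag{15}$$

Choose the integer $h\ge1$ with $\beta/(40M)<5\beta^h\le1/(40M)$, and put $\nu=5\beta^h/(1-\delta/4)$.

Let $q=\lfloor s/8\rfloor\ge s/16$. The coordinates are, in this order:

- $s-2q-M-1\ge3s/8$ *guards*;
- $q-1$ *spares*;
- one *clock* $t$;
- $q$ *groups*, each with coordinates $x_1,\dots,x_M,u,z$;
- $s+M$ *reserves*.

We specify the negative gradient $G(X)=b-QX$ directly. At a guard, spare or reserve with value $v$, its entry is $600(\frac15-v)$, $\frac15-v$ or $1-v$, respectively. At the clock and in each group,

$$\begin{aligned}g_t&=\nu(1-t)+\delta\sum_{\text{groups}}z,&g_{x_j}&=1-x_j-w_jz,\\g_u&=1-u+z,&g_z&=\delta t+u-(1+\lambda)z+\sum_{j=1}^Mw_j(1-x_j).\end{aligned}\tag{16}$$

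The matrix $Q$ is symmetric. Its quadratic form on one group is

$$\sum_j(x_j+w_jz)^2+(u-z)^2+\mu z^2=\|P(x,u,z)\|^2,$$

where $P$ and $P^{-1}$ differ from the identity only in their last columns. These columns have squared norms $1+\lambda$ and $(2+\lambda-\mu)/\mu$. Hence the eigenvalues of this block lie in $[1/(9M),2+\lambda]$.

The coupling to the clock is off-diagonal and has norm $O(\delta)$. So every principal submatrix of $Q$ that contains the clock and no guard has the following property.

**(E)** Its smallest eigenvalue is $\nu+O(\delta^2)$, with a unit eigenvector whose clock entry is at least $1/2$. All its other eigenvalues lie in $[4\nu,3]$.

Thus $A=Q^{1/2}$ and $Y=A^{-1}b$ satisfy (3) with the stated constants.

In $X^0$, the guards and spares equal $1/5$ and $t=1$. Group 1 has $x_1=\dots=x_M=u=1$ and $z=1/4$. Every other group has $x_1=1$. All remaining coordinates are zero, so exactly $s$ are nonzero.

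### B. THE SEQUENCE OF SUPPORTS

Write $\Gamma$ for the current retained set. A group is *active in stage $i$*, where $1\le i\le M+1$, if its coordinates in $\Gamma$ are $x_i,\dots,x_M,u,z$. It is *inactive* if $z\notin\Gamma$. A *period* is a maximal run of iterations $k$ with the same $\Gamma_k$.

Two kinds of periods will occur. In both, $\Gamma$ contains the guards, the clock, $q-r$ spares, and only $x_1$ from each group after $r+1$.

- *Drain period $(r,i)$*, for $1\le r\le q$ and $1\le i\le M$. The groups before $r$ are in stage $M+1$, and group $r$ is in stage $i$. Group $r+1$ has $x_1,\dots,x_i$ in $\Gamma$; if $r=q$, then $i-1$ reserves are in $\Gamma$ instead. The coordinate $x_i$ of group $r$ is called *critical*.
- *Start period $r$*, for $1\le r<q$. The groups up to $r$ are in stage $M+1$. Group $r+1$ has all its coordinates except $z$ in $\Gamma$.

Let hats denote the minimizer of $f$ on $\Gamma$. By (16), an active group in stage $i$ has

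$$\hat z=\frac{W_i+\delta\hat t}{V_i},\qquad\hat u=1+\hat z,\qquad\hat x_j=1-w_j\hat z\quad(j\ge i),\tag{17}$$

and $\hat t=1+(\delta/\nu)\sum\zeta_i+O(\delta^2)$, the sum being over the active groups and their stages. By (15),

$$\tfrac15-\delta\le\hat x_i\le\tfrac15-\tfrac23\delta\ \ (i\le M),\qquad\tfrac15<\hat x_j<\tfrac12\ \ (j>i),\qquad w_1\hat z<1,\qquad\lambda\hat z\le\tfrac32.\tag{18}$$

For the clock and the retained coordinates of active groups, define the errors

$$e_t=\hat t-t,\qquad e_j=x_j-\hat x_j,\qquad e_u=\hat u-u,\qquad e_z=\hat z-z.$$

Before thresholding, a gradient step of size $\alpha$ maps them to

$$\begin{aligned}e_t^+&=(1-\alpha\nu)e_t+\alpha\delta\textstyle\sum_{\text{active}}e_z,\\e_j^+&=(1-\alpha)e_j+\alpha w_je_z,\\e_u^+&=(1-\alpha)e_u+\alpha e_z,\\e_z^+&=(1-\alpha-\alpha\lambda)e_z+\alpha e_u+\alpha\delta e_t+\alpha\textstyle\sum_{j\ge i}w_je_j.\end{aligned}\tag{19}$$

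All coefficients are nonnegative when $\alpha\le1/5$.

**Lemma 5:** As long as periods end, they occur in the order drain $(1,1),\dots,(1,M)$, start $1$, drain $(2,1)$, and so on up to drain $(q,M)$. Throughout these periods $\alpha_k$ is the first trial value not exceeding $1/5$, it satisfies $\alpha_k\ge\beta/5$, and the following hold.

(a) Guards and retained spares equal $1/5$. Retained reserves and retained coordinates of inactive groups lie in $[\frac15-\delta,1]$. In inactive groups, $u\le x_j$ for all $j$.

(b) We have $t\ge1$. In active groups, $x_j\le1$, $u\ge\frac12$, $z>\frac15$ and $0\le u-z\le\frac32$.

(c) All errors are nonnegative. At the beginning of each period, $e_t\ge c\delta$. At the beginning of drain period $(r,i)$, group $r$ has $e_u,e_z\ge c$.

*Proof:* Properties (a)–(c) hold at $X^0$. Assume that they have held up to the current iterate.

*The gradient.* In an inactive group, (a), (b) and $t\le\hat t$ give

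$$\delta+u\le g_z\le2\delta+u+\tfrac15(1-u).\tag{20}$$

In an active group write $g_z=(u-z)+\eta$, where $\eta=\delta t-\lambda z+\sum_jw_j(1-x_j)$. By (18) and $z\le\hat z$, we have $\eta\in[-\frac32,\frac12]$ and $0<w_jz<1$. Hence all entries of $G$ have modulus at most 2.

Outside $\Gamma$, the entries at reserves and at the coordinates $x_j,u$ of inactive groups equal 1. All other outside entries have modulus below 1, except possibly $g_z$ of group $r+1$ in start period $r$.

*A step with $\beta/5\le\alpha\le1/5$.* Before thresholding, (19) preserves nonnegativity of the errors. Guards and retained spares do not move. The other retained coordinates in (a) follow $v\mapsto v+\alpha(1-v)$ and land in $(\frac15,1]$.

The bounds $t\ge1$, $x_j\le1$ and $u\ge\frac12$ in (b) are preserved directly by (16). The remaining bounds in (b) follow from

$$z^+\ge(1-\alpha-\alpha\lambda)z+\frac\alpha2>\frac15,\qquad(u-z)^+=(1-2\alpha)(u-z)+2\alpha\frac{1-\eta}2.$$

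By (18), every entry on $\Gamma$ other than the critical one is now at least $1/5$. Equality holds only at guards and spares, which win ties against outside entries of that size. So only two exchanges are possible.

1. In a drain period, the critical coordinate leaves exactly when its updated value is below $\alpha$. The first outside coordinate with gradient entry 1 then enters, with value $\alpha\ge\frac15-\delta$. If it is a $u$, then $u\le x_j$ holds in its group.
2. In a start period, $z$ of group $r+1$ enters exactly when $\alpha g_z>1/5$, and a spare leaves. By (20), this group then has $x_j\ge u\ge\frac12$ and $\frac15<z\le\frac14$. It therefore satisfies (b), and it has $e_j\ge0$ and $e_u,e_z\ge c$.

Each exchange leads to the next period in the stated order and increases $\sum\zeta_i$ by at least $c$. By (17), $\hat t$ increases by at least $c\delta$. In all previously active groups, $\hat z$ and $\hat u$ increase and the $\hat x_j$ decrease. In a group whose stage advances, $\hat z$ and $\hat u$ increase by at least $c$. Thus (a)–(c) are preserved.

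*The line search.* The step just described leaves the guards fixed, so its displacement $D$ has $\|AD\|^2\le3\|D\|^2$. By (6), it passes (5).

A trial value $\alpha>1/5$ drops every guard, because at least $s$ outside reserves take the value $\alpha$. Then $\|AD\|^2\ge600\cdot\frac{3s}8\cdot\frac1{25}=9s$. But (5) would require

$$\|AD\|^2\le2\langle G,D\rangle-\|D\|^2\le\sum_{i:D_i\ne0}G_i^2\le8s.$$

So this value is rejected.

Finally, $G_\Gamma\ne0$ because $e_t>0$, and $G$ vanishes on the guards. Hence the normalized step is at least $1/3$. Under either rule, the first trial value not exceeding $1/5$ is therefore at least $\beta/5$. □

### C. PROOF OF THEOREM 3

*Every drain period is long.* By (19) and (15), one iteration multiplies $\min(e_u,e_z)$ in group $r$ by at least $1-\lambda/5\ge1-1/(16M)\ge e^{-1/(15M)}$. After $N$ iterations of the period, Lemma 5(c) and (19) show that the next updated error of the critical coordinate is at least $ce^{-N/(15M)}$.

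By (18), that coordinate can leave only when this error is at most $\delta$. So the period lasts at least $14M\ln(1/\delta)$ iterations.

*Every period ends before the steps become too small.* Fix a period, and expand $\hat X-X^k$ in eigenvectors of $Q$ restricted to the non-guard coordinates of $\Gamma$. Retained coordinates outside the clock and the active groups are decoupled from the rest. By (19) and the Perron–Frobenius theorem, the eigenvector in (E) is nonnegative in the error coordinates. So at the beginning of the period its coefficient is at least $e_t/2\ge c\delta$. Also $\|\hat X-X^k\|\le C$ at that time.

Let $\omega=\exp(-\nu\sum\alpha_i)$, the sum being over the iterations already completed in this period. By (E), the coefficient above lies between $c\delta\omega^2$ and $C\omega^{3/4}$. The rest of $\hat X-X^k$ has norm at most $C\omega^4$.

Suppose an iteration of the period begins with $\omega\le\delta^2$. Then $\|\hat X-X^k\|=O(\delta^{3/2})$, and the normalized step equals $(1+O(\delta^2))/\nu$. By the choice of $\nu$ and Lemma 5, rule (N) gives

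$$\alpha_k=\tfrac15\bigl(1-\tfrac\delta4+O(\delta^2)\bigr).$$

Under both rules, therefore, $\alpha_k\ge\frac15(1-\delta/3)$. There are two cases.

- In a drain period, the updated critical value is at most $\frac15-\frac23\delta+O(\delta^{3/2})<\alpha_k$.
- In a start period, group $r+1$ has $\hat u=1$. So (20) gives $g_z\ge1+\delta-O(\delta^{3/2})$, and $\alpha_kg_z>1/5$.

In both cases this iteration is an exchange.

Thus every period ends, and all its iterations begin with $\omega\ge\delta^2/2$. An iteration that is not an exchange has

$$\|D^k\|=\alpha_k\|G^k_\Gamma\|\ge\alpha_kL\|\hat X-X^k\|\ge c\delta^5.$$

An exchange has $\|D^k\|\ge1/6$.

*Counting.* We have $\Delta_0\le f(X^0)\le C$. So every iteration up to the end of drain period $(q,M)$ satisfies $d_k\ge c\delta^{10}>\varepsilon\Delta_0$. The number of these iterations is at least

$$qM\cdot14M\ln(1/\delta)\ge\tfrac{14}{176}M^2s\ln(1/\varepsilon).$$

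This proves (i). The last of them is an exchange, and $f(X^*)\le f(X^0)\le C$ together with (3) bounds $\|X^0-X^*\|$. This proves (ii). □

*Remark 3:* The factor 600 serves only to reject long trial steps. For the constant step it may be replaced by 1, so the lower bound also holds for classical IHT with $\alpha\|A\|_2^2\le3/5$.

The matrix above is square. To make it underdetermined, take its direct sum with $[\,I_{8s},\ \mathbf 1/\sqrt{8s}\,]$ and append zero data. The new block has RIP constants of order $2s$ in $[\frac12,\frac32]$, and its coordinates stay zero.

## IV. CONCLUSION

Assuming only a positive lower RIP constant of order $2s$, we proved that AHT converges to a local minimizer with at most $O(\chi^2s\ln(\chi/\varepsilon))$ significant iterations. In the parameter range of Theorem 3, this is the exact worst-case order for the original rule and for constant steps. With the damped trial step, the relative distance to the limit stays below $\varepsilon$ after $O(\chi^2s\ln(\chi s)+\chi\ln(1/\varepsilon))$ iterations. We have not optimized the absolute constants. We do not determine whether the delay in Theorem 2 is optimal, or whether Theorem 1 is sharp when $\chi$ is much larger than $s$.
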